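# The Price of Asynchrony in Delay-agnostic Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With step-sizes that ignore the delays, asynchronous DGD and DGD-ATC are known to reach the same fixed point as their synchronous versions. The known rate, however, is set by the least strongly convex local cost, and it is void when that cost is merely convex. This paper asks whether the asynchronous methods also inherit the synchronous *rate*. Suppose that the costs are convex and smooth, and that one synchronous iteration multiplies the distance to the fixed point by at most $1-\sigma$. We prove that on $n$ nodes the asynchronous methods halve their error every $O(\sigma^{-1}\ln^2(nP/\sigma))$ epochs, where the epoch length $P$ bounds the age of all information. The dependence on $P$ cannot be removed. The best bound that holds uniformly over delays and dimensions is $\sigma^{-2}\ln^2 n$ epochs, up to a factor polylogarithmic in this quantity. Polynomially bounded delays thus cost only logarithmic factors, whereas very long delays can square the convergence time.

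## I. Introduction

In distributed optimization, networked agents minimize the sum of their private costs by exchanging messages with their neighbors. Asynchronous methods let every agent proceed with whatever information it has. This removes the time spent waiting for slow nodes, but updates are then based on outdated values. To judge the trade, one needs to know how much of the synchronous convergence speed survives.

Many asynchronous methods compensate for outdated values through parameters that depend on a delay bound [7]–[9]. Wu, Liu, Magnússon, and Johansson [1], [2] showed that this is unnecessary for decentralized gradient descent (DGD) and its adapt-then-combine variant (DGD-ATC). If every local cost is $\mu_i$-strongly convex, then both methods, with a delay-free step-size $\alpha$, converge to the synchronous fixed point at a rate of order $\alpha\min_i\mu_i$ per epoch.

This rate can be arbitrarily far from the synchronous one. The synchronous methods profit from the curvature that the agents possess together. For instance, they converge linearly on a full-rank least-squares problem in which each agent holds a single sample, although every $\mu_i$ is then zero. In such cases the iteration is no longer a contraction in the block-wise maximum norm, and the contraction theory [3], [4] used in [1], [2] gives no rate.

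We therefore ask: *if the synchronous method contracts by $1-\sigma$ on a given problem, how fast must the asynchronous method be on the same problem, with the same step-size?* Our contributions are as follows.

1. We prove that the asynchronous rate per epoch is at least $\sigma$, up to a squared logarithm of the network size, the delay bound, and $1/\sigma$. No local cost needs to be strongly convex.
2. We prove a rate of order $\sigma^2/\ln^2 n$ per epoch that does not involve the delay bound.
3. We construct problems on undirected networks on which the second rate is attained up to logarithmic factors. On these problems, a much smaller step-size makes the worst-case asynchronous convergence much faster.

Section II describes the problem and the synchronous algorithms, and Section III their asynchronous versions. Section IV gives the upper bounds, Section V the lower bound, and Section VI concludes. All proofs are in the appendix.

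### Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. For $\mathbf x=(x_1,\dots,x_n)\in\mathbb R^{nd}$, let $\|\mathbf x\|_\infty^b=\max_i\|x_i\|$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The function $\iota_U$ is $0$ on $U$ and $+\infty$ elsewhere, and $\operatorname{prox}_\Psi(u)$ is the minimizer of $\Psi(x)+\frac12\|x-u\|^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Problem Formulation and Synchronous Algorithms

### A. Consensus Optimization

The $n\ge2$ nodes of a connected undirected graph seek to minimize $\sum_i f_i(x)$ over $x\in\mathbb R^d$, where $f_i$ is known only to node $i$. Let $W=(w_{ij})$ be a symmetric stochastic matrix with $w_{ij}>0$ exactly when $i=j$ or $\{i,j\}$ is an edge. Let $\beta<1$ be the largest modulus of its eigenvalues other than $1$. Sums weighted by $w_{ij}$ run over the pairs with $w_{ij}>0$.

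### B. DGD and DGD-ATC

Both methods take the form $\mathbf x^{k+1}=\mathrm T(\mathbf x^k)$, with

$$
\begin{aligned}
\text{DGD:}\quad&\mathrm T_i(\mathbf x)=\textstyle\sum_j w_{ij}x_j-\alpha\nabla f_i(x_i),\\
\text{DGD-ATC:}\quad&\mathrm T_i(\mathbf x)=\textstyle\sum_j w_{ij}\big(x_j-\alpha\nabla f_j(x_j)\big).
\end{aligned}
$$

**Assumption 1.** Each $f_i$ is convex and $L_i$-smooth. The number $\ell=\alpha\max_i L_i/w_{ii}$ (DGD) or $\ell=\alpha\max_iL_i$ (DGD-ATC) lies in $(0,2)$.

These are the delay-free step-size ranges of [1]. Throughout, we set $\gamma=2-\ell$.

**Assumption 2** (synchronous rate). There are $\mathbf x^\star$ and $\sigma\in(0,1]$ such that
$$\|\mathrm T(\mathbf x)-\mathbf x^\star\|\le(1-\sigma)\|\mathbf x-\mathbf x^\star\|\quad\text{for all }\mathbf x.$$

The point $\mathbf x^\star$ is then the unique fixed point. Its optimality gap is studied in [1], [5], [6]. The next lemma, which is of a standard type (cf. [5], [6]), shows that collective curvature suffices for Assumption 2.

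**Lemma 1.** Suppose that Assumption 1 holds and that each $f_i(x)-\frac12x^TQ_ix$ is convex, where $Q_i\succeq0$ and $\frac1n\sum_iQ_i\succeq\mu I$ with $\mu>0$. Then, with $L=\max_iL_i$, Assumption 2 holds for
$$\sigma=\frac{\gamma\mu}{28}\min\Big\{\alpha,\frac{1-\beta}{L}\Big\}.$$

*Proof.* See Appendix A.

## III. Asynchronous Algorithms

We use the model of [1]. Node $i$ updates at the iterations in a set $\mathcal K_i$. At $k\in\mathcal K_i$ it uses the information that neighbor $j$ held at iteration $s_{ij}^k\in[0,k]$, and $s_{ii}^k=k$:

$$
x_i^{k+1}=\begin{cases}\mathrm T_i\big((x_j^{s_{ij}^k})_j\big),&k\in\mathcal K_i,\\ x_i^k,&\text{otherwise.}\end{cases}\tag{1}
$$

**Assumption 3** (partial asynchrony). There are integers $B,D\ge0$ such that each $\mathcal K_i$ meets $\{k,\dots,k+B\}$ for every $k\ge0$, and $s_{ij}^k\ge k-D$ whenever $k\in\mathcal K_i$.

An *epoch* consists of $P=B+D+1$ iterations. Within one epoch every node updates using information from that epoch, so an epoch is the counterpart of one synchronous iteration. We say that the error *halves every $m$ epochs* if

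$$\|\mathbf x^k-\mathbf x^\star\|_\infty^b\le2^{-\lfloor k/(mP)\rfloor}\|\mathbf x^0-\mathbf x^\star\|_\infty^b\quad\text{for all }k\ge0.\tag{2}$$

## IV. Convergence Analysis

Our main result states that the asynchronous methods inherit the synchronous rate up to a squared logarithm.

**Theorem 1** (nearly the synchronous rate). Suppose that Assumptions 1–3 hold. Then, for either method, (2) holds with
$$m=\Big\lceil\frac{C\,\Theta^2}{\gamma\sigma}\Big\rceil,\qquad \Theta=\ln\frac{4n}{\gamma\sigma}+\min\{d,\ln P\}.$$

*Proof.* See Appendix B.

Under the conditions of Lemma 1 and with $\ell\le1$, relative accuracy $\varepsilon\le1/2$ is therefore reached within
$$O\Big(\Big(\frac1{\alpha\mu}+\frac{L}{\mu(1-\beta)}\Big)\Theta^2\ln\frac1\varepsilon\Big)$$
epochs, where $\mu$ is the collective curvature.

The proof considers the set of all recent iterates of each node. A common Gaussian direction selects one extreme iterate per node, regardless of when it was computed. If the asynchronous error decays slowly, a smoothed version of this selection is a vector that the synchronous iteration barely contracts.

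The next bound involves neither $P$ nor $d$.

**Theorem 2** (a bound uniform in the delays). Suppose that Assumptions 1–3 hold, and let $\tau=\lceil\sigma^{-1}\ln(2\sqrt n)\rceil$. Then, for either method, (2) holds with
$$m=\tau\,\big\lceil8(1+\ell\tau/\gamma)\big\rceil .$$

*Proof.* See Appendix C.

For $\ell\le1$ this gives $m=O(\sigma^{-2}\ln^2n)$. Section V shows that the square is necessary.

### A. Comparison with Related Results

***Delay-free step-sizes.*** The linear rates in [1], [2] are of order $\alpha\min_i\mu_i$. For merely convex costs, [2] proves convergence under partial asynchrony without a rate. Theorem 1 improves on these results whenever $\sigma$ exceeds $\alpha\min_i\mu_i$ by more than a factor of order $\Theta^2$, and it gives a linear rate even when all $\mu_i$ vanish. When $\sigma$ is comparable to $\alpha\min_i\mu_i$, the bound of [1] remains better by the logarithmic factor. Exponential convergence under asynchrony is also known for a projection method for linear equations [10]. We know of no earlier comparison with the synchronous rate for general convex costs.

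***Delay-dependent parameters.*** The methods in [7]–[9] converge to the exact optimum, which DGD and DGD-ATC in general do not. Their parameters, however, are set using delay bounds. In Theorem 1 the delay bound enters only the analysis.

***Techniques.*** Mean width has served as a potential for steepest descent curves [13] and, together with the Steiner point, for chasing convex bodies [14]. Our selection is a localized Gaussian variant of the Steiner point. We also use the Sudakov–Fernique inequality [11], [12] and the Maurey–Pisier rotation argument [15]. The lower bound borrows weighted path embeddings of trees [16] and the construction of smooth convex functions by interpolation [17].

## V. Worst-case Instances

**Theorem 3** (asynchrony can square the convergence time). Let $R$ be a sufficiently large integer, and let $q$ be an integer with $\ln^4R\le q\le R$. For either method, there are a network with $\ln n\le Cq\ln R$ and costs $f_i$ with the following properties.

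1. For every $\alpha\in[q/R,1]$, Assumptions 1–2 hold with $\ell\le\alpha$, $\mathbf x^\star=0$, and $\sigma=cq/R$.
2. For $\alpha=1$, there are an initial point $\mathbf x^0\ne0$, a schedule satisfying Assumption 3 with $B=0$ and $\ln P\le CqR^2$, and an iteration $k\ge R^2P$ such that
$$\|\mathbf x^k\|_\infty^b\ge R^{-20}\|\mathbf x^0\|_\infty^b.$$

*Proof.* See Appendix D.

For the run in part 2, (2) forces $m\ge R^2/(30\ln R)$. This has three consequences.

First, Theorem 2 gives $m=O(R^2\ln^2R)$ on these instances, so it is tight up to a factor $O(\ln^3R)$ for every admissible $q$. For $q=\lceil\ln^4R\rceil$, the quantity $\ln n$ is polylogarithmic in $1/\sigma$. The synchronous halving time is then $\sigma^{-1+o(1)}$ at most, while the asynchronous one is $\sigma^{-2+o(1)}$.

Second, the delay term in Theorem 1 is necessary. The same choice of $q$ rules out every bound of the form $m\le C\sigma^{-1}\ln^a(n/\sigma)\ln^bP$ with $b<1/2$.

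Third, a large admissible step-size can be a poor choice. Keep this instance and reduce $\alpha$ from $1$ to $q/R$. The fixed point does not move, and Theorem 2 now gives $m=O(R\ln^6R)$ for every schedule.

## VI. Conclusion

Asynchronous DGD and DGD-ATC inherit the linear rate of their synchronous versions on smooth convex problems, up to a factor polylogarithmic in the network size, the delay bound, and the synchronous convergence time. Uniformly over the delays, the convergence time can be squared, and essentially nothing worse can happen. Two questions remain open. We have located the optimal exponent of $\ln P$ only between $1/2$ and $2$. Also, our worst-case schedule reorders and reuses messages, as Assumption 3 permits, and we do not know whether in-order delivery excludes the squaring.

## Appendix

### A. A Unified Description and Proof of Lemma 1

Fix a reference point $\hat{\mathbf x}$ and let
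$$\phi_j(z)=\alpha\big[f_j(\hat x_j+z)-f_j(\hat x_j)-\langle\nabla f_j(\hat x_j),z\rangle\big].$$
For DGD-ATC, set $\phi_{ij}=\phi_j$. For DGD, set $\phi_{ii}=\phi_i/w_{ii}$ and $\phi_{ij}=0$ for $j\ne i$. In both cases $\sum_iw_{ij}\phi_{ij}=\phi_j$, and with $G_{ij}(z)=z-\nabla\phi_{ij}(z)$,

$$\mathrm T_i(\hat{\mathbf x}+\mathbf e)-\mathrm T_i(\hat{\mathbf x})=\sum_jw_{ij}G_{ij}(e_j).\tag{3}$$

Each $\phi=\phi_{ij}$ is convex and $\ell$-smooth, with minimum $0$ at $0$. Hence $G_{ij}$ is nonexpansive, $G_{ij}(0)=0$, and

$$\phi(z)\le\langle\nabla\phi(z),z\rangle,\qquad\|\nabla\phi(z)\|^2\le\ell\langle\nabla\phi(z),z\rangle,\qquad\phi(z')\le2\phi(z)+\ell\|z'-z\|^2.\tag{4}$$

The last inequality follows from smoothness, Young's inequality, and $\|\nabla\phi\|^2\le2\ell\phi$. Define $\Phi_i=\sum_jw_{ij}\phi_{ij}$.

**Lemma 2.** Let $z=\sum_jw_{ij}G_{ij}(z_j)$, and define the dissipation $\Delta=\sum_jw_{ij}\|z_j\|^2-\|z\|^2$. Then

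$$\sum_jw_{ij}\|G_{ij}(z_j)-z\|^2+\gamma\sum_jw_{ij}\langle\nabla\phi_{ij}(z_j),z_j\rangle\le\Delta,\tag{5}$$

$$\sum_jw_{ij}\|z_j-z\|^2\le\frac{4\Delta}\gamma,\qquad\Phi_i(z)\le\frac{10\Delta}\gamma.\tag{6}$$

*Proof.* Call the two sums in (5) $a$ and $b$. We have $a=\sum_jw_{ij}\|G_{ij}(z_j)\|^2-\|z\|^2$, and (4) gives $\|G_{ij}(z_j)\|^2\le\|z_j\|^2-\gamma\langle\nabla\phi_{ij}(z_j),z_j\rangle$. This proves (5). By (4), the sum in (6) is at most $2a+2\ell b\le4\Delta/\gamma$, and $\Phi_i(z)\le2b+4\ell\Delta/\gamma\le10\Delta/\gamma$. ∎

*Proof of Lemma 1.* Let $\Delta=\|\mathbf e\|^2-\|\mathrm T(\hat{\mathbf x}+\mathbf e)-\mathrm T(\hat{\mathbf x})\|^2$, which is the sum over $i$ of the dissipations in (3). Let $\bar e$ be the mean of the $e_j$, and let $v=\sum_j\|e_j-\bar e\|^2$.

Summing (5) over $i$ gives $\gamma\alpha\sum_je_j^TQ_je_j\le\Delta$. A weighted mean minimizes the weighted sum of squared distances, so (6) gives
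$$4\Delta/\gamma\ge\|\mathbf e\|^2-\|(W\otimes I)\mathbf e\|^2\ge(1-\beta)v.$$
Moreover, $n\mu\|\bar e\|^2\le2\sum_je_j^TQ_je_j+2Lv$ and $\mu\le L$. Therefore
$$\|\mathbf e\|^2=n\|\bar e\|^2+v\le\frac{\Delta}{\gamma\mu}\Big(\frac2\alpha+\frac{12L}{1-\beta}\Big)\le\frac\Delta{2\sigma}.$$
Since $\hat{\mathbf x}$ is arbitrary, $\mathrm T$ is $(1-\sigma)$-Lipschitz, and so it has a fixed point. ∎

From now on, $\hat{\mathbf x}=\mathbf x^\star$ and $e_i^k=x_i^k-x_i^\star$. For $k\ge P$, the last update of node $i$ before iteration $k$ gives

$$e_i^k=\sum_jw_{ij}G_{ij}(e_j^{k_j}),\qquad k-P\le k_j<k,\tag{7}$$

where $k_j$ depends on $i$, $j$, and $k$. Let $r_k=\sup_{k'\ge k}\|\mathbf e^{k'}\|_\infty^b$. Nonexpansiveness and induction give $r_0=\|\mathbf e^0\|_\infty^b$.

### B. Proof of Theorem 1

We use the following form of the Sudakov–Fernique inequality.

**Lemma 3** ([11]; Theorem 1.2 in [12]). Let $X,Y$ be Gaussian vectors with $\mathbb EX_a=\mathbb EY_a$ and $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$. Then $\mathbb E\max_aX_a\le\mathbb E\max_aY_a$.

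Suppose that $r_{k_0+(m+1)P}>r_{k_0}/2$ for some $k_0\ge0$ and $m\ge1$. We will show that

$$m\le\frac{C_2}{\gamma\sigma}\big(\ln(nm)+\min\{d,\ln P\}\big)^2\tag{8}$$

for an absolute constant $C_2$. For $m=\lceil C_3\Theta^2/(\gamma\sigma)\rceil$ with $C_3\ge2$, the bracket in (8) is at most $(3+\ln C_3)\Theta$. Thus (8) fails for a large absolute constant $C_3$. For that $m$, the sequence $r_k$ halves every $m+1$ epochs, which proves the theorem.

Divide all errors by $r=r_{k_0}$ and replace $\phi_{ij}(z)$ by $r^{-2}\phi_{ij}(rz)$. This preserves all the hypotheses. After a shift of time, we have a window $-P\le k\le mP$ in which all $\|e_i^k\|\le1$, the recursion (7) holds for $k\ge0$, and $\|e_{i_*}^{mP}\|>1/2$ for some node $i_*$. Let $\Delta_i^k$ be the dissipation in (7).

**Step 1: a random selection of iterates.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$. Let $\mathcal S$ consist of $0$ and all $e_i^k$ in the window, so that $|\mathcal S|\le4nmP$. Set
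$$\zeta=\max_{z\ne z'\in\mathcal S}\frac{\langle\xi,z-z'\rangle}{\|z-z'\|}.$$
This is a $1$-Lipschitz function of $\xi$, and $\mathbb E\zeta\le\min\{\sqrt d,2\sqrt{\ln|\mathcal S|}\}$. Let
$$\lambda=C_1\sqrt{\ln(nm)+\min\{d,\ln P\}},\qquad\Omega=\{\zeta\le\lambda\}.$$
For a large absolute constant $C_1$ we have $\lambda\ge\max\{1,2\mathbb E\zeta\}$. Gaussian concentration then gives $\mathbb P(\zeta>t)\le e^{-t^2/8}$ for $t\ge\lambda$, and so, for $C_1$ large enough,

$$\varepsilon_0:=n\,\mathbb E[\zeta^2\mathbf 1_{\Omega^c}]\le n(\lambda^2+8)e^{-\lambda^2/8}\le10^{-4}/m.\tag{9}$$

With $k$ ranging over the window, define
$$\lambda_k=\lambda\Big(1+\frac{19k_+}{mP}\Big),\qquad h_i^k=\lambda_k\|e_i^k\|^2-3\lambda,\qquad\Lambda_i(\xi)=\max\Big\{0,\max_k\big(\langle\xi,e_i^k\rangle+h_i^k\big)\Big\}.$$
The function $\Lambda_i$ is convex and $1$-Lipschitz, and $\Lambda_i\le18\zeta$ on $\Omega^c$. Almost surely, $\nabla\Lambda_i$ equals the maximizing $e_i^k$ when $\Lambda_i>0$, and equals $0$ otherwise.

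Let $A_i=\Omega\cap\{\Lambda_i>0\}$ and $V=\sum_i\mathbb P(A_i)$. On $A_i$, every maximizing index satisfies $\lambda_k\|e_i^k\|^2>2\lambda$. Hence

$$k\ge0\quad\text{and}\quad\|e_i^k\|^2\ge1/10.\tag{10}$$

On $A_i$, let $\Delta_i=\Delta_i^k$ for the smallest maximizing $k$. Off $A_i$, let $\Delta_i=0$. On $\Omega$ we have $\Lambda_{i_*}\ge-\lambda+5\lambda-3\lambda>0$, so $V\ge\mathbb P(\Omega)\ge1/2$.

**Step 2: the selected iterates dissipate little.** Define
$$\Lambda_{ij}=\max\Big\{0,\max_k\big(\langle\xi,G_{ij}(e_j^k)\rangle+h_j^k\big)\Big\}.$$
Since $G_{ij}$ is nonexpansive and fixes $0$, Lemma 3 gives $\mathbb E\Lambda_{ij}\le\mathbb E\Lambda_j$.

For $k\ge0$ we have $\lambda_k-\lambda_{k_j}\le19\lambda/m$, and thus
$$\sum_jw_{ij}h_j^{k_j}\ge h_i^k+\lambda\Delta_i^k-19\lambda/m.$$
On $A_i$, take the selected $k$ and bound $\Lambda_{ij}$ from below by its term with index $k_j$. By (7),
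$$\sum_jw_{ij}\Lambda_{ij}\ge\mathbf 1_{A_i}\big(\Lambda_i+\lambda\Delta_i-19\lambda/m\big).$$
Take expectations and sum over $i$. The columns of $W$ sum to one, so the left side becomes at most $\sum_j\mathbb E\Lambda_j\le\sum_j\mathbb E[\Lambda_j\mathbf 1_{A_j}]+18\varepsilon_0$. Therefore

$$\sum_i\mathbb E\Delta_i\le19V/m+18\varepsilon_0\le20V/m.\tag{11}$$

**Step 3: neighbors have nearly equal maxima.** On $A_i$, with the selected $k$,
$$\Lambda_i-\Lambda_j\le\langle\xi,e_i^k-e_j^{k_j}\rangle+h_i^k-h_j^{k_j}\le41\lambda\|e_i^k-e_j^{k_j}\|+19\lambda/m.$$
By (6), the sum $\sum_jw_{ij}(\Lambda_i-\Lambda_j)_+^2$ is at most $C\lambda^2(\Delta_i/\gamma+m^{-2})$ on $A_i$. It vanishes on $\Omega\setminus A_i$, and it is at most $324\zeta^2$ on $\Omega^c$. The symmetry of $W$, together with (9) and (11), now gives

$$\sum_{i,j}w_{ij}\mathbb E(\Lambda_i-\Lambda_j)^2=2\sum_{i,j}w_{ij}\mathbb E(\Lambda_i-\Lambda_j)_+^2\le\frac{C\lambda^2V}{\gamma m}.\tag{12}$$

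**Step 4: smoothing the selection.** Let $\varphi=1/(20\lambda)$ and $\rho=\cos\varphi$. With independent standard Gaussian vectors $\xi_0,\xi_1,\xi_2$, write
$$\xi=\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_1,\qquad\xi'=\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_2.$$
Define $u_i=\mathbb E[\nabla\Lambda_i(\xi)\mid\xi_0]$. Gaussian integration by parts gives $u_i=(1-\rho)^{-1/2}\mathbb E[\xi_1\Lambda_i(\xi)\mid\xi_0]$. By Bessel's inequality,
$$\mathbb E\|u_i-u_j\|^2\le\frac{\mathbb E(\Lambda_i-\Lambda_j)^2}{1-\rho}\le C\lambda^2\,\mathbb E(\Lambda_i-\Lambda_j)^2.$$
Jensen's inequality, (6), and $\Phi_i(z)\le\|z\|^2$ give $\mathbb E\Phi_i(u_i)\le10\,\mathbb E\Delta_i/\gamma+\mathbb P(\Omega^c)$. With (9), (11), and (12), we obtain

$$\mathbb E\Big[\sum_{i,j}w_{ij}\|u_i-u_j\|^2+\sum_i\Phi_i(u_i)\Big]\le\frac{C\lambda^4V}{\gamma m}.\tag{13}$$

**Step 5: smoothing does not cancel the selection.** Let $\tilde\xi$ be an independent copy of $\xi$, and let $\xi(t)=\xi\cos t+\tilde\xi\sin t$. The pair $(\xi,\xi(\varphi))$ has the law of $(\xi,\xi')$. For each $t$, the vectors $\xi(t)$ and $\dot\xi(t)$ are independent standard Gaussians. For a smooth convex $\Lambda$ with bounded first and second derivatives, it follows that
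$$\mathbb E\|\nabla\Lambda(\xi)-\nabla\Lambda(\xi')\|\le\int_0^\varphi\mathbb E\|\nabla^2\Lambda(\xi(t))\dot\xi(t)\|\,dt\le\varphi\,\mathbb E\operatorname{tr}\nabla^2\Lambda(\xi)=\varphi\,\mathbb E\langle\xi,\nabla\Lambda(\xi)\rangle.$$
Here we used that the Frobenius norm of a positive semidefinite matrix is at most its trace. The inequality between the outer terms extends to $\Lambda_i$, because the gradients of its log-sum-exp approximations are bounded by $1$ and converge almost everywhere. Hence
$$\mathbb E\|u_i\|^2=\mathbb E\langle\nabla\Lambda_i(\xi),\nabla\Lambda_i(\xi')\rangle\ge\mathbb E\|\nabla\Lambda_i(\xi)\|^2-\varphi\,\mathbb E\langle\xi,\nabla\Lambda_i(\xi)\rangle.$$
Summing over $i$ and using (9) and (10),

$$\mathbb E\|\mathbf u\|^2\ge V/10-\varphi(\lambda V+\varepsilon_0)\ge V/25.\tag{14}$$

**Step 6: applying the synchronous rate.** Let $\mathbf v=\mathbf u/2$. Assumption 2 and (3) give
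$$\sigma\|\mathbf v\|^2\le\|\mathbf v\|^2-\sum_{i,j}w_{ij}\langle v_i,G_{ij}(v_j)\rangle=\sum_{i,j}w_{ij}\Big(\tfrac12\|v_i-v_j\|^2+\langle v_i,\nabla\phi_{ij}(v_j)\rangle\Big).$$
By convexity and (4), $\langle v_i,\nabla\phi_{ij}(v_j)\rangle\le\phi_{ij}(v_i+v_j)\le2\phi_{ij}(u_i)+2\|v_i-v_j\|^2$. Thus
$$\sigma\|\mathbf u\|^2\le\tfrac52\sum_{i,j}w_{ij}\|u_i-u_j\|^2+8\sum_i\Phi_i(u_i).$$
Taking expectations and using (13) and (14) gives $\sigma\le C\lambda^4/(\gamma m)$, which is (8). ∎

### C. Proof of Theorem 2

Fix $k_0\ge0$, a node $i$, and $k\ge k_0+\tau P$. Put $v=e_i^k$, $r=r_{k_0}$, and $K=1+\ell\tau/\gamma$.

Let $X_0=i,X_1,\dots,X_\tau$ be a Markov chain with transition matrix $W$. Start from $Z_0=e_i^k$, and let $Z_{t+1}$ be the iterate of node $X_{t+1}$ that appears in the expansion (7) of $Z_t$. Then $\|Z_t\|\le r$, and with $G_{t+1}=G_{X_tX_{t+1}}$,

$$Z_t=\mathbb E[G_{t+1}(Z_{t+1})\mid X_0,\dots,X_t].\tag{15}$$

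Write $Z_t-Z_{t-1}=N_t+g_t$, where $N_t=G_t(Z_t)-Z_{t-1}$ is a martingale difference and $g_t=Z_t-G_t(Z_t)$. Let $a=\sum_{t=1}^\tau\mathbb E\|N_t\|^2$ and $b=\sum_{t=1}^\tau\mathbb E\langle g_t,Z_t\rangle$. Telescoping (5) gives $a+\gamma b\le r^2-\|v\|^2$. By (4) and the Cauchy–Schwarz inequality,
$$\mathbb E\|Z_\tau-v\|\le\sqrt a+\sqrt{\tau\ell b}\le\sqrt{K(r^2-\|v\|^2)}.$$

Now run the synchronous method with initial error $v$ at every node. Let $Y_t$ be its error at node $X_t$ after $\tau-t$ iterations. Then $Y_t$ also satisfies (15), and $Y_\tau=v$. Nonexpansiveness gives $\|v-Y_0\|\le\mathbb E\|Z_\tau-v\|$, while Assumption 2 gives $\|Y_0\|\le\sqrt n(1-\sigma)^\tau\|v\|\le\|v\|/2$.

Hence $\|v\|^2/4\le K(r^2-\|v\|^2)$, so that $r_{k_0+\tau P}^2\le r_{k_0}^2/(1+\frac1{4K})$. Since $(1+\frac1{4K})^{8K}\ge4$, the theorem follows. ∎

### D. Proof of Theorem 3

We attach to each lattice walk a vector that records its last $2R$ steps. Consecutive vectors differ by a relative amount $O(\sqrt{\ln R}/R)$, so turning one into the next dissipates only a fraction $O(\ln R/R^2)$ of the squared norm. The costs will perform these turns, and the delays will keep different walks apart. Set
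$$M=3R^2,\quad N=qM+1,\quad\theta=\frac{2\ln R}{R^2},\quad\eta=\frac1{90\ln R},\quad\delta=\frac1{64NR}.$$
All estimates below are for sufficiently large $R$.

**Step 1: the network.** The *core* nodes form the torus $\mathbb Z_{2M+1}^q$. For each $\epsilon\in\{\pm1\}^q$, the core nodes $i$ and $i+\epsilon$ are joined with weight $(1-\theta)2^{-q-1}$. Each core node is joined to its own *relay* with weight $\theta/2$. Each relay is joined to its own $N$ *leaves* with weight $(1-\theta)/(2N)$. The remaining weight is placed on the diagonal, so $w_{ii}=1/2$ at core nodes and relays, and $w_{ii}>1/2$ at leaves. The graph is connected because $2M+1$ is odd. Also, $0\preceq W\preceq I$ and $\ln n\le Cq\ln R$.

**Step 2: walks and their vectors.** A *walk* $p$ of length $t\le M$ is a sequence $X_0=0,\dots,X_t$ in $\mathbb Z^q$ with steps in $\{\pm1\}^q$. It stays in $[-M,M]^q$, which we identify with the core. We write $p\epsilon$ for its extension by the step $\epsilon$. Call $p$ *regular* if
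$$\big|\,\|X_b-X_a\|^2-q(b-a)\big|\le\eta q(b-a)\quad\text{for all }0\le a<b\le t.$$

For a unit vector $x$ and a matrix $A$ with $q$ rows of independent uniform signs, the probability of $|\|Ax\|^2-q|>\eta q$ is at most $2\exp(-\frac q2(\frac{\eta^2}2-\frac{\eta^3}3))$ [18]. A uniformly random walk of length $M$ is therefore irregular with probability at most
$$\pi_0=2M^2e^{-q\eta^2/6}.$$
Since $q\ge\ln^4R$, this decays faster than every power of $R$.

Give the walk $\emptyset$ of length zero a chain of $2R$ fictitious ancestors, each said to end at the origin. Let $\mathbb R^d$ have an orthonormal basis consisting of one vector $v_p$ for each walk or fictitious ancestor, together with $y_1,\dots,y_N$. Put $p[1]=p$, and let $p[r+1]$ be the parent of $p[r]$. With $\chi_r=\sqrt{(\min\{r,2R-r\})_+}$, define
$$z(p)=\sum_{r=1}^{2R}\chi_rv_{p[r]},\qquad z^+(p)=\sum_{r=1}^{2R}\chi_{r+1}v_{p[r]}.$$
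Then $\|z^+(p)\|\le\|z(p)\|=R$ and $z(p\epsilon)=z^+(p)+v_{p\epsilon}$. Finally, let
$$a(p)=z^+(p)-(1-\theta)z(p),\qquad b(p)=z^+(p)-2a(p).$$

**Lemma 4.** The number $S=\langle a(p),b(p)\rangle$ is positive and independent of $p$. If $p,p'$ are regular and end at the same node, then $\langle a(p'),b(p)\rangle\le S$.

*Proof.* Let $\chi'_r=\chi_{r+1}-\chi_r$. The coefficients of $v_{p[r]}$ in $a(p)$ and $b(p)$ are
$$a_r=\chi'_r+\theta\chi_r,\qquad b_r=(1-2\theta)\chi_r-\chi'_r.$$
We have $\Gamma:=\sum_{r\ge1}(\chi'_r)^2\le1+\frac12(1+\ln R)\le\ln R$ and $\sum_{r\ge1}\chi'_r\chi_r=-(1+\Gamma)/2$. Hence
$$S=\theta(1-2\theta)R^2-\Gamma-(1-3\theta)(1+\Gamma)/2>0.$$
For $r<R$ we have $\chi'_r\chi_r\ge\sqrt2-1$ and $\chi'_r\le(\sqrt2-1)\chi_r$, so $b_r\ge\chi_r/2$ and $a_rb_r\ge1/5$. For $r\ge R$ we have $a_r\le0\le b_r$. The sequences $(a_r)$ and $(b_{r+1}-b_r)$ have Euclidean norms at most $2\sqrt{\ln R}$ and $3\sqrt{\ln R}$, respectively.

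Let $p$ and $p'$ make $t$ and $t'$ steps after their longest common prefix. These two segments have the same displacement, so regularity gives $|t-t'|\le3\eta t'$. Moreover,
$$\langle a(p'),b(p)\rangle=\sum_{r\ge1}a_{t'+r}b_{t+r}.$$
If $t'\ge R$, this sum is nonpositive. Otherwise, by the Cauchy–Schwarz inequality, it is at most
$$\sum_{r\ge1}a_{t'+r}b_{t'+r}+6|t-t'|\ln R\le S-t'/5+18\eta t'\ln R=S.\qquad∎$$

**Step 3: the costs.** We first define closed convex functions $\Psi_i$ and subspaces $U_i$.

For a core node $i$, let $U_i$ be the span of those $v_p$ whose endpoint is within Euclidean torus distance $2\sqrt{qR}$ of $i$. Let
$$\Psi_i(x)=\iota_{U_i}(x)+S^{-1}\max_p\langle a(p),x\rangle_+^2.$$
The maximum is over the regular walks ending at $i$, and it is $0$ if there are none. For such a walk, regularity gives $a(p),b(p)\in U_i$, and Lemma 4 gives $2a(p)\in\partial\Psi_i(b(p))$. Hence

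$$\operatorname{prox}_{\Psi_i}(z^+(p))=b(p).\tag{16}$$

For the relays, assign distinct nonempty sets $J_p\subseteq\{1,\dots,N\}$ to the $2^{qM}$ walks of length $M$. Put
$$u_p=\frac{1-\theta}N\sum_{s\in J_p}y_s,\qquad c_p=\tfrac12u_p+2\delta z^+(p),$$
and define the affine functions
$$A_p(x)=\tfrac14\|x\|^2-\tfrac14\|x-c_p\|^2-4\delta\langle z^+(p),x-c_p\rangle.$$
Every relay has $\Psi_i(x)=\frac14\|x\|^2+\max\{0,\max_pA_p(x)\}$. The points $0$ and $c_p$ are at mutual distance at least $1/(4N)=16\delta R$. At each of these points, therefore, $A_p(x)\le\frac14\|x\|^2$, with equality at $x=c_p$. It follows that $\Psi_i(0)=0$ and that $u_p-c_p=c_p-4\delta z^+(p)\in\partial\Psi_i(c_p)$. Hence

$$\operatorname{prox}_{\Psi_i}(u_p)=c_p.\tag{17}$$

Every leaf has $\Psi_i=\iota_{\{0\}}$. For relays and leaves, set $U_i=\{0\}$.

With $\kappa=1/2$ for DGD and $\kappa=1/3$ for DGD-ATC, the costs are the Moreau envelopes
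$$f_i(x)=\min_{x'}\Big\{\tfrac14\Psi_i(x')+\tfrac\kappa2\|x-x'\|^2\Big\}.$$
They are convex and $\kappa$-smooth, with minimum $0$ at $0$. In particular, $\ell\le\alpha$. Since $\Psi_i\ge\frac14\operatorname{dist}(\cdot,U_i)^2$,

$$\langle\nabla f_i(x),x\rangle\ge f_i(x)\ge\operatorname{dist}(x,U_i)^2/22.\tag{18}$$

**Step 4: the synchronous rate.** Choose a multiple $\omega$ of $2\pi/(2M+1)$ in $[\frac1{4\sqrt R},\frac1{2\sqrt R}]$, and let $\nu=q(1-\cos\omega)/16$. Then $q/(640R)\le\nu\le q/(128R)$.

Let $\mathcal B$ be a ball in the core with center $o$ and radius $2\sqrt{qR}$. On the core, define $h_i=\exp(\frac14\sum_{s=1}^q\cos\omega(i_s-o_s))$. Give each relay and leaf the value of its core node. For a uniform sign $\epsilon$, the bound $\cosh t\le e^{t^2/2}$ gives
$$\mathbb E\exp\big(\tfrac14[\cos\omega(x+\epsilon)-\cos\omega x]\big)\le\exp\Big(\frac{1-\cos\omega}{16}(1-4\cos\omega x)\Big).$$
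The product of these bounds over the $q$ coordinates is at most $e^{5\nu}$. On $\mathcal B$, where the cosines sum to at least $q/2$, it is at most $e^{-\nu}$. Hence $(Wh)_i/h_i\le1+5\nu$ at every node, and $(Wh)_i/h_i\le1-\nu/4$ on $\mathcal B$.

For $x\in\mathbb R^n$, the AM–GM inequality gives $x^TWx\le\sum_ix_i^2(Wh)_i/h_i$. For $\alpha\ge q/R\ge128\nu$, it follows that
$$x^T(I-W)x+\frac\alpha{22}\sum_{i\notin\mathcal B}x_i^2\ge\frac\nu4\|x\|^2.$$
This also holds for $\mathcal B=\emptyset$. For each basis vector, the nodes $i$ whose $U_i$ contains it form such a ball or the empty set. Write $\mathcal E(\mathbf x)=\mathbf x^T((I-W)\otimes I)\mathbf x$ and $\mathbf g=(\alpha\nabla f_i(x_i))_i$. Summing over the basis and using (18),
$$\mathcal E(\mathbf x)+\langle\mathbf g,\mathbf x\rangle\ge\tfrac\nu4\|\mathbf x\|^2.$$

For $\alpha\le1$, both methods satisfy
$$\|\mathrm T(\mathbf x)\|^2\le\|\mathbf x\|^2-\tfrac12\big(\mathcal E(\mathbf x)+\langle\mathbf g,\mathbf x\rangle\big).$$
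For DGD, this holds because $\mathrm T$ is a unit gradient step on the convex $\frac32$-smooth function $\frac12\mathcal E(\mathbf x)+\alpha\sum_if_i(x_i)$, which is minimized at $0$. For DGD-ATC, it follows from the three inequalities
$$\|\mathrm T(\mathbf x)\|^2\le\|\mathbf x-\mathbf g\|^2-\mathcal E(\mathbf x-\mathbf g),\qquad\mathcal E(\mathbf x-\mathbf g)\ge\tfrac12\mathcal E(\mathbf x)-\|\mathbf g\|^2,\qquad\|\mathbf g\|^2\le\tfrac13\langle\mathbf g,\mathbf x\rangle.$$
Thus Assumption 2 holds with $\sigma=\nu/16$, which proves part 1.

**Step 5: responses.** Let $\alpha=1$. The *message* of node $i$ is $x_i$ in DGD and $x_i-\nabla f_i(x_i)$ in DGD-ATC. Suppose that node $i$ updates repeatedly with fixed messages $o_j$ from its neighbors. By (3), the update is a $w_{ii}$-contraction in $x_i$, so the message of node $i$ tends to a limit, which we call its *response*. The response to zero messages is zero. By (3), a response changes by at most $\max_j\|o_j-o_j'\|$ when the $o_j$ are replaced by $o'_j$.

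If $w_{ii}=1/2$, the response is
$$H_i(u)=\tfrac12\big(u+\operatorname{prox}_{\Psi_i}(u)\big),\qquad u=2\sum_{j\ne i}w_{ij}o_j.$$
Indeed, let $b=\operatorname{prox}_{\Psi_i}(u)$ and $g=(u-b)/4$. Then $g=\nabla f_i(x)$ at $x=b+g/\kappa$. For DGD, $x=u-2g$ solves $x=(x+u)/2-g$. For DGD-ATC, $x=u-g$ solves $x=(x-g+u)/2$. In both cases the message is $u-2g=H_i(u)$.

Let $\Pi$ be the orthogonal projection onto the span of all $v_p$. At a relay, (17) gives $\Pi H_i(u_p)=\delta z^+(p)$. At a core node, $H_i$ is nonexpansive, positively homogeneous, and commutes with $\Pi$. By (16),

$$H_i(z^+(p))=(1-\theta)z(p)\quad\text{for every regular }p\text{ ending at }i.\tag{19}$$

**Step 6: the schedule.** The $s$th leaf of each relay starts at $y_s$ in DGD and at $\frac32y_s$ in DGD-ATC, so its initial message is $y_s$. All other nodes start at $0$. All iterates then have norm at most $3/2$.

There are phases $0,\dots,M+2$, each consisting of $2^{qM}+1$ slots of $R^4$ iterations. Every node updates at every iteration, and within a slot it uses fixed messages from its neighbors. We first treat the message at the end of each slot as the exact response.

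- In phase $0$, all nodes respond to the initial messages, which we count as belonging to this phase. Every node then has a zero message in phase $0$.
- In phase $1$, each walk $p$ of length $M$ has one slot. The relay at the end of $p$ uses the initial messages of its leaves in $J_p$ and zero messages from its other neighbors. It produces $H_i(u_p)$.
- In phase $2$, for each such $p$, the core node at its end uses this relay message and zero messages from its core neighbors. Call the response $o(p)$.
- In phase $M+2-t$, for each walk $p$ of length $t<M$, the core node at its end uses the messages $o(p\epsilon)$ from its core neighbors and zero from its relay. Call the response $o(p)$.

In all other slots of phases $1,\dots,M+2$, a node responds to zero messages of the preceding phase. Each node thus has a zero message in every phase. The walk $\emptyset$ takes the last slot of the last phase, and the run continues synchronously afterwards.

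Let $F=(2^{qM}+1)R^4$ be the length of a phase. Assumption 3 holds with $B=0$ and $D=2F$, so $\ln P\le CqR^2$. The last phase ends at $k=(M+3)F\ge R^2P$.

Put $\rho_t=\theta\delta(1-\theta)^{2(M-t)+1}$. For a walk $p$ of length $t$, let $E(p)=\|\Pi o(p)-\rho_tz(p)\|$. Nonexpansiveness gives $\|\Pi o(p)\|\le\theta\delta R$, so $E(p)\le2\theta\delta R$ for every walk. By (19), $E(p)=0$ for regular walks of length $M$. For shorter regular walks, (19) and $\|2^{-q}\sum_\epsilon v_{p\epsilon}\|=2^{-q/2}$ give
$$E(p)\le2^{-q}\sum_\epsilon E(p\epsilon)+\theta\delta2^{-q/2}.$$
Iterating this inequality until a walk becomes irregular or reaches length $M$, we obtain
$$E(\emptyset)\le\theta\delta\big(2R\pi_0+M2^{-q/2}\big).$$
This decays faster than every power of $R$. On the other hand, $\theta\delta R\ge R^{-6}$ and $(1-\theta)^{2M+1}\ge R^{-13}$, so $\|\rho_0z(\emptyset)\|\ge R^{-19}$.

It remains to account for the finite slots. Since $w_{ii}\le1-1/(4N)$ and $N\le4R^3$, each slot ends within $3e^{-R/16}$ of the exact response to the messages it uses. By Step 5, these errors accumulate to at most $3(M+3)e^{-R/16}$. The message of the origin at iteration $k$ therefore has norm at least $R^{-19}/2$. A message is never longer than the corresponding iterate, and $\|\mathbf x^0\|_\infty^b\le3/2$. This proves part 2. ∎
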